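# DYNAMIC FACTORS AND DELTA-MATROIDS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which local rules can be added to the dynamic perfect matching problem while keeping it decidable in every dimension. We start from a finite directed graph in which each edge has a distance in $\mathbb Z^k$ and each vertex has a rule, that is, a family of permitted sets of incident edges. The graph is expanded over $\mathbb Z^k$, and we seek a "dynamic factor", a set of edges that obeys every copy of every rule.

Suppose that each rule is a delta-matroid, not necessarily even or representable. We show that if a dynamic factor exists, then one exists with period $N$, where $N$ is any power of two exceeding the sum of the $\ell_1$-norms of the distances. More generally, let each vertex choose a permitted set. The least possible average number per period of edges whose two ends disagree is an integer, and it is attained with period $N$. For fixed $k$ and unary distances, the infinite problem thus reduces in polynomial time to the finite one.

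Conversely, consider a finite collection of rules that includes the two constants and a rule that is not a delta-matroid. Unless the collection is Horn, dual Horn, bijunctive or affine, its dynamic factor problem (with unary distances) is PSPACE-complete for $k=1$ and undecidable for $k\ge2$. Edge weights are not treated.

## 1. Introduction

Orlin [1982] solved the matching problem on infinite periodic graphs in polynomial time. He contrasted it with several NP-hard problems that become PSPACE-hard on such graphs. In two or more dimensions the contrast is sharper, since local constraints can then be undecidable and can force every solution to be aperiodic (Berger [1966]). In this paper we ask which property of matchings protects them, and how far the protection extends.

For unweighted factor problems, the answer is the exchange axiom of delta-matroids. If every vertex rule satisfies it, then an optimal solution may be chosen with a short period, in every dimension (Theorem 2). If a single rule that violates it is added to the matching rule and the constants, then the problem is undecidable in dimension two. Theorem 3 gives the classification for all finite collections of rules that contain the constants.

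The main step concerns finite graphs. We prove a counting formula of Gallai–Edmonds type for arbitrary delta-matroid rules (Theorem 1). It implies that if a 2-group of symmetries acts freely on the vertices, then the order of the group divides the deficiency. A large torus whose side is a power of two therefore cannot be nearly solvable without being solvable.

For fixed dimension and unary distances, we obtain polynomial time algorithms for the dynamic versions of the general factor problem and the cardinality linear matroid parity problem. Our results do not contain Orlin's theorem, which concerns matchings in one dimension but allows weights and binary distances.

## 2. Finite Networks and Dynamic Networks

Graphs may have parallel edges but no loops. We let $\delta(v)$ denote the finite set of edges incident with $v$, and we let $\Delta$ denote symmetric difference. A *network* is a graph in which each vertex $v$ has a *rule* $F_v$, a nonempty family of subsets of $\delta(v)$. A *factor* is a set $M$ of edges such that $M\cap\delta(v)\in F_v$ for all $v$. A loop can be modeled by subdividing it with a vertex $w$ that has the *equality rule* $\{\emptyset,\delta(w)\}$.

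A *state* $x=(x_v)$ is a choice of a set $x_v\in F_v$ for every vertex. An edge is a *conflict* of $x$ if exactly one of its two ends chooses it. We let $C(x)$ denote the set of conflicts. Factors correspond to states without conflicts. The *deficiency* of a finite network $H$ is
$$\operatorname{def}(H)=\min_x |C(x)|,$$
and a state that attains the minimum is *optimal*. If every rule is "exactly one edge", then the factors are the perfect matchings, and the deficiency is the number of vertices missed by a maximum matching.

### Dynamic Factors

Let $G$ be a finite network in which each edge $e=(u,v)$ is directed and has a *distance* $d(e)\in\mathbb Z^k$. We put
$$L=\sum_{e\in E(G)}\|d(e)\|_1 .$$
The *dynamic network* $G^\infty$ has a vertex $v^p$ for each $v\in V(G)$ and $p\in\mathbb Z^k$. For each $e=(u,v)$ and each $p$, it has an edge $e^p$ joining $u^p$ to $v^{p+d(e)}$. The edges at $v^p$ correspond one to one to the edges at $v$, and $v^p$ inherits the rule $F_v$. A factor of $G^\infty$ is a *dynamic factor*.

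The *conflict rate* of a state $x$ of $G^\infty$ is
$$\liminf_{t\to\infty}\,(2t+1)^{-k}\,\bigl|\{e^p\in C(x): p\in[-t,t]^k\}\bigr| ,$$
and $\rho(G)$ denotes the infimum of the conflict rates of all states.

Reading the superscripts modulo $N$ gives a finite network $G^N$, the *torus* of side $N$. Its states correspond to the states of $G^\infty$ of *period* $N$, that is, those invariant under translation by $N\mathbb Z^k$.

### Delta-Matroids

A nonempty family $F$ of subsets of a finite set is a *delta-matroid* (Bouchet [1987]) if it satisfies the following exchange axiom:

$$\text{if } X,Y\in F \text{ and } a\in X\Delta Y, \text{ then } X\Delta\{a,b\}\in F \text{ for some } b\in X\Delta Y. \tag{2.1}$$

Here $b=a$ is allowed. The delta-matroid is *even* if the sizes of its members all have the same parity. The rule "exactly one edge", the equality rule, and the bases of any matroid are even delta-matroids. The rule "zero, two or three edges" on three edges is a delta-matroid that is not even.

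Factor problems on finite networks are also called Boolean edge constraint satisfaction problems. Feder [2001] showed that, in the presence of constants, they are as hard as the unrestricted constraint problems of Schaefer [1978] unless all rules are delta-matroids. Cornuéjols [1988] gave a polynomial algorithm for delta-matroid rules that depend only on the degree. Kazda, Kolmogorov and Rolínek [2019] gave one for even delta-matroids and for certain larger classes. Our states and conflicts are their valid labelings and inconsistent variables. We know of no polynomial algorithm for arbitrary delta-matroid rules, and we shall not need one.

On dynamic graphs, Orlin [1982] solved weighted matching for $k=1$. The MIT-ULB CompGeom Group [2025] showed, for every $k$, that a bipartite dynamic graph with a perfect matching has a periodic one. Periodic satisfiability has been studied by Orlin [1981], Freedman [1998], Marathe, Hunt, Rosenkrantz and Stearns [1998], and Chen [2005]. Its tractable classes, such as Horn formulas and 2-satisfiability, do not account for matchings. Indeed, "exactly one of three" is a hard constraint when variables may occur arbitrarily often.

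## 3. The Optimal States of a Finite Network

Throughout this section, $H$ is a finite network whose rules are delta-matroids. We first partition the edges that can be conflicts of optimal states into "blocks". We next show that a block containing a conflict has a fixed parity at each vertex. These parities then yield a formula for the deficiency in which every term is invariant under the symmetries of $H$.

### Moves and Blocks

Two states $x$ and $y$ *agree at* an edge $e$ if $e\notin x_v\Delta y_v$ for every $v$. They *agree on* a set of edges if they agree at each of its members. We write $|x-y|=\sum_v|x_v\Delta y_v|$.

Let $x$ be optimal, and let $a\in C(x)$ be incident with $v$. Suppose that $x_v\Delta\{a,b\}\in F_v$. Replacing $x_v$ by this set gives a state whose set of conflicts is $C(x)\Delta\{a,b\}$. Since $x$ is optimal, we must have $b\ne a$ and $b\notin C(x)$. Thus the new state is optimal, and the conflict $a$ has been replaced by $b$. We call this operation a *move at $v$ from $a$ to $b$*. It is undone by a move at $v$ from $b$ to $a$.

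**Lemma 1.** Let $x$ and $y$ be optimal states that disagree at an edge $a\in C(x)$. Then $x$ has a move from $a$ to an edge at which $x$ and $y$ disagree, and this move decreases $|x-y|$ by two.

*Proof.* Choose $v$ with $a\in x_v\Delta y_v$, and apply (2.1) to $x_v$ and $y_v$. $\square$

Let $D$ be the set of edges that are conflicts of some optimal state. Every move is between two edges of $D$. For $a,b\in D$, we write $a\sim b$ if $a=b$ or if no optimal state has both $a$ and $b$ as conflicts. The next argument follows the usual proof of Gallai's lemma for matchings.

**Lemma 2.** The relation $\sim$ is an equivalence relation on $D$.

*Proof.* Let $a,b,c$ be distinct, with $a\sim b$ and $b\sim c$. Suppose that $a,c\in C(y)$ for some optimal $y$. Among the optimal states with conflict $b$, choose $x$ to minimize $|x-y|$. Then $a,c\notin C(x)$. Since $|C(x)|=|C(y)|$, the set $C(x)\setminus C(y)$ has at least two members, and so it has a member $g\ne b$. By Lemma 1, a move from $g$ brings $x$ closer to $y$. This move keeps the conflict $b$, contrary to the choice of $x$. $\square$

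We call the equivalence classes *blocks*. An optimal state has at most one conflict in each block. A block is *active* in the state if it contains a conflict.

### Aligning Two Optimal States

For a set $A$ of edges, an *$A$-move* is a move from an edge of $A$ to an edge of $A$. The following lemma is the central step, and we shall use it three times.

**Lemma 3.** Let $S$ be a set of optimal states and $A$ a set of edges such that

1. every edge of $A$ is a conflict of some state of $S$;
2. all states of $S$ have the same number of conflicts in $A$;
3. $S$ is closed under $A$-moves;
4. if $x,y\in S$, and $x$ has a move from an edge of $A$ to an edge $b$ at which $x$ and $y$ disagree, then $b\in A$.

Then for all $x,y\in S$, some sequence of $A$-moves transforms $y$ into a state that agrees with $x$ on $A$.

*Proof.* Moves are reversible, so $S$ splits into classes of states that are connected by $A$-moves. Let $\mathcal X$ and $\mathcal Y$ be the classes of $x$ and $y$. Call a pair $(x',y')\in\mathcal X\times\mathcal Y$ *closest* if it minimizes $|x'-y'|$ over $\mathcal X\times\mathcal Y$.

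(a) *The states of a closest pair agree at every edge of $A$ that is a conflict of either of them.*

Otherwise Lemma 1 gives a move that brings them closer, and by condition 4 it is an $A$-move.

(b) *Every edge $e\in A$ is a conflict of some state of $\mathcal X$.*

By condition 1, there is $z\in S$ with $e\in C(z)$. Choose $x'\in\mathcal X$ to minimize $|x'-z|$. By Lemma 1 and condition 4, $x'$ agrees with $z$ on $C(x')\cap A$. Hence $C(x')\cap A\subseteq C(z)\cap A$. Condition 2 gives equality, and so $e\in C(x')$.

(c) *Let $(x',y')$ be closest, and let $x''$ be obtained from $x'$ by an $A$-move at $v$ from $a$ to $b$. Then $y'$ also has a move at $v$ from $a$ to $b$.*

Put $T=x'_v\Delta y'_v$. By (a), we have $a\notin T$ and $a\in C(y')$. Suppose that $b\in T$. Then $|x''-y'|=|x'-y'|$, so $(x'',y')$ is a closest pair. Its states disagree at the conflict $a$ of $y'$, contrary to (a). Therefore $b\notin T$, and
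$$x''_v\Delta y'_v=T\cup\{a,b\}.$$
Apply (2.1) to $y'_v$, $x''_v$ and $a$. We obtain a move of $y'$ at $v$ from $a$ to some edge $c\in T\cup\{b\}$. Let $y''$ be its result.

Suppose that $c\in T$. Then $c\in A$ by condition 4, so $y''\in\mathcal Y$. Also $|x'-y''|=|x'-y'|$. Thus $(x',y'')$ is a closest pair whose states disagree at the conflict $a$ of $x'$, again contrary to (a). Hence $c=b$, which proves (c).

Now fix a closest pair $(x',y')$, and put $T_u=x'_u\Delta y'_u$ for each vertex $u$. Applying the same move to both states leaves all the sets $T_u$ unchanged. By (c) and induction, every state of $\mathcal X$ is the first member of a closest pair with these same difference sets. By (a) and (b), no $T_u$ contains an edge of $A$. In particular, $x$ has a partner in $\mathcal Y$ that agrees with it on $A$. $\square$

**Corollary 1.** If $x$ and $y$ are optimal, then some sequence of moves transforms $y$ into a state that agrees with $x$ on $D$.

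*Proof.* Apply Lemma 3 to the set of all optimal states, with $A=D$. $\square$

**Lemma 4.** Let $P$ be a block and $v$ a vertex. The parity of $|x_v\cap P|$ is the same for all optimal states $x$ in which $P$ is active.

*Proof.* Let $S_1$ be the set of optimal states in which $P$ is active, and fix $x\in S_1$.

We first apply Lemma 3 to $S_1$ and $A=D\setminus P$. An edge of $A$ is not equivalent to an edge of $P$, so some optimal state has both as conflicts. This gives condition 1. Each state of $S_1$ has $\operatorname{def}(H)-1$ conflicts in $A$, which gives condition 2. A move from an edge of $A$ leaves the conflict in $P$ in place, and so it must end in $D\setminus P$. This gives conditions 3 and 4. We conclude:

$(*)$ Every state of $S_1$ can be transformed, without any change on $P$, into a state of $S_1$ that agrees with $x$ on $D\setminus P$.

Let $S_2$ be the set of states of $S_1$ that agree with $x$ on $D\setminus P$. We next apply Lemma 3 to $S_2$ and $A=P$. Condition 1 follows from $(*)$, and conditions 2 and 3 are immediate. For condition 4, note that a move ends in $D$, and that two states of $S_2$ agree on $D\setminus P$.

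Now let $y\in S_1$. By $(*)$, we can transform $y$ into a state of $S_2$ without changing $y_v\cap P$. We can then make it agree with $x$ on $P$ by $P$-moves. A $P$-move changes $|y_v\cap P|$ by $0$ or $\pm2$. Hence $|y_v\cap P|$ had the parity of $|x_v\cap P|$ from the start. $\square$

Let $\pi(v,P)\in\{0,1\}$ be the parity given by Lemma 4. In the sum $\sum_v|x_v\cap P|$, a conflict in $P$ is counted once, and any other edge of $P$ is counted zero times or twice. An active block has exactly one conflict, and so
$$\sum_v\pi(v,P)\ \text{ is odd for every block } P. \tag{3.1}$$

### Counting the Conflicts

We say that $v$ *absorbs* the block $P$ in the optimal state $x$ if $|x_v\cap P|\not\equiv\pi(v,P)\pmod 2$. By Lemma 4, no vertex absorbs an active block.

**Theorem 1.** Let $H$ be a finite network whose rules are delta-matroids, and let $\mathcal P$ be its set of blocks.

(i) In every optimal state, each inactive block is absorbed by exactly one vertex.

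(ii) The number $\ell(v)$ of blocks absorbed by a vertex $v$ is the same in all optimal states.

Consequently,
$$\operatorname{def}(H)=|\mathcal P|-\sum_v\ell(v). \tag{3.2}$$

*Proof.* Consider a move at $v$ from an edge of a block $P$ to an edge of a block $Q$.

If $P=Q$, then no parity changes, and the same blocks remain active.

If $P\ne Q$, then $P$ is active before the move and inactive after it, while $Q$ is inactive before and active after. The only parities that change are those of $P$ and $Q$ at $v$. Hence $Q$ is absorbed by $v$ alone before the move, and $P$ is absorbed by $v$ alone after it.

It follows that a move preserves the number of blocks absorbed by each vertex. For any one block, it also preserves the property of being either active or absorbed by exactly one vertex.

Activity and absorption depend only on the restriction of a state to $D$. Thus (ii) follows from Corollary 1. For (i), let $x$ be optimal and let $P$ be a block. Start from an optimal state in which $P$ is active, and use Corollary 1 to make it agree with $x$ on $D$. This shows that, in $x$, the block $P$ is either active or absorbed by exactly one vertex.

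Finally, an optimal state has $\operatorname{def}(H)$ active blocks and $\sum_v\ell(v)$ inactive ones. $\square$

A *symmetry* of $H$ is an automorphism $\gamma$ of its graph that carries $F_v$ onto $F_{\gamma v}$ for every $v$. A group acts *freely* on the vertices if no element other than the identity fixes a vertex.

**Corollary 2.** Let $H$ be a finite network whose rules are delta-matroids. Suppose that a group $\Gamma$, whose order is a power of two, acts on $H$ by symmetries and acts freely on the vertices. Then $|\Gamma|$ divides $\operatorname{def}(H)$.

*Proof.* The group permutes the optimal states, and hence the blocks. By Lemma 4 and Theorem 1(ii),
$$\pi(\gamma v,\gamma P)=\pi(v,P)\quad\text{and}\quad \ell(\gamma v)=\ell(v)\qquad\text{for all }\gamma\in\Gamma .$$
Each orbit of vertices has size $|\Gamma|$, and so $|\Gamma|$ divides $\sum_v\ell(v)$.

Let $K$ be the stabilizer of a block $P$. The function $\pi(\cdot,P)$ is constant on the orbits of $K$, each of which has size $|K|$. Hence $|K|$ divides the odd number in (3.1). Since $|K|$ is a power of two, $K$ is trivial. Thus each orbit of blocks has size $|\Gamma|$, and $|\Gamma|$ divides $|\mathcal P|$. The result follows from (3.2). $\square$

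## 4. Optimal States of a Torus Induce Optimal Dynamic States

We now compare the dynamic network with its tori. A *box* of side $N$ is a translate $B$ of $\{0,\dots,N-1\}^k$. An edge $e^p$ is *inside* $B$ if both $p$ and $p+d(e)$ lie in $B$. A *state of the box* chooses a permitted set for each vertex $v^p$ with $p\in B$. Its conflicts are counted only on the edges inside $B$. The next lemma holds for arbitrary rules.

**Lemma 5.** If a box of side $N$ has a state with $c$ conflicts, then $\operatorname{def}(G^N)\le c+LN^{k-1}$. Moreover,
$$N^{-k}\operatorname{def}(G^N)-L/N\ \le\ \rho(G)\ \le\ N^{-k}\operatorname{def}(G^N). \tag{4.1}$$

*Proof.* The box $B$ contains one representative of each residue class modulo $N$, so a state of the box defines a state of $G^N$. An edge inside $B$ is a conflict of the new state exactly when it was a conflict of the old one. For each edge $e$ of $G$, at most $\|d(e)\|_1N^{k-1}$ points $p\in B$ have $p+d(e)\notin B$. Hence at most $LN^{k-1}$ edges of $G^N$ do not come from edges inside $B$. This proves the first assertion.

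Thus every state of $G^\infty$ has at least $\operatorname{def}(G^N)-LN^{k-1}$ conflicts inside each box of side $N$. The cube $[-t,t]^k$ contains $\lfloor(2t+1)/N\rfloor^k$ disjoint boxes, and the left inequality follows. For the right inequality, repeat an optimal state of $G^N$ periodically. $\square$

**Theorem 2.** Let $G$ be a finite network with distances in $\mathbb Z^k$ whose rules are delta-matroids. Let $N$ be a power of two with $N>L$. Then $\rho(G)$ is an integer, and
$$\operatorname{def}(G^N)=\rho(G)\,N^k .$$
Hence every optimal state of $G^N$ induces a state of $G^\infty$ of minimum conflict rate. Moreover, the following are equivalent:

(i) there is a dynamic factor;

(ii) a box of side $N$ has a state without conflicts;

(iii) $\rho(G)=0$;

(iv) there is a dynamic factor of period $N$.

*Proof.* Let $n$ be any power of two. The translations of the torus $G^n$ form a group of symmetries of order $n^k$ that acts freely on the vertices. By Corollary 2, the number $\rho_n=n^{-k}\operatorname{def}(G^n)$ is an integer. By (4.1),
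$$0\le\rho_n-\rho(G)\le L/n .$$
Thus $\rho(G)$ is a limit of integers, and so it is an integer. For $n=N$ the right side is less than one, and so $\rho_N=\rho(G)$.

Clearly (iv) implies (i), and (i) implies (ii). If (ii) holds, then Lemma 5 gives $\rho(G)N^k\le LN^{k-1}<N^k$, and (iii) follows. If (iii) holds, then $\operatorname{def}(G^N)=0$, which is (iv). $\square$

**Remark 1.** The condition on $N$ is sharp, even for matchings with $k=1$. Take one vertex with the rule "exactly one edge" and one subdivided loop of distance $2^j$. Then $L=2^j$. A dynamic factor uses copy $p$ of the loop exactly when it does not use copy $p+2^j$. Such factors exist, and each of their periods is a multiple of $2^{j+1}$.

## 5. The Classification of Dynamic Factor Problems

We identify a family of subsets of $\{1,\dots,n\}$ with a relation $R\subseteq\{0,1\}^n$, and we call the coordinates *ports*. A *language* $\mathcal F$ is a finite set of nonempty relations that includes the unary *constants* $\{0\}$ and $\{1\}$.

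An instance of $\mathrm{DF}_k(\mathcal F)$ is a finite network with distances in $\mathbb Z^k$, written in unary. Each rule is a member of $\mathcal F$ whose ports have been assigned to the incident edges. The question is whether there is a dynamic factor. The *static problem* asks whether a finite network with rules from $\mathcal F$ has a factor.

A language is *Horn*, *dual Horn* or *bijunctive* if all of its relations are closed under coordinatewise minimum, maximum or ternary majority, respectively. It is *affine* if all of its relations are affine subspaces over $GF(2)$.

For the hardness proof we use *periodic 3-satisfiability*. An instance has finitely many variables $\xi$, with copies $\xi^p$ for $p\in\mathbb Z^k$. It has finitely many clauses of three literals in these copies, with repetitions allowed. The question is whether all translates of the clauses can be satisfied together. Even with bounded offsets, this problem is PSPACE-complete for $k=1$ (Orlin [1981]) and undecidable for $k\ge2$ (Freedman [1998], Marathe et al. [1998]). Proofs of both facts are also given by the MIT-ULB CompGeom Group [2025, Section 3].

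### Five Small Rules

A *minor* of a relation is a nonempty relation obtained by *fixing* some ports to constants and *freeing* (projecting away) some others. The next lemma adapts the arguments of Schaefer [1978] and Feder [2001]. We prove it in full because we need gadgets that never identify two ports.

**Lemma 6.** Suppose that $\mathcal F$ is not Horn, dual Horn, bijunctive or affine, and that some member of $\mathcal F$ is not a delta-matroid. Then the minors of the members of $\mathcal F$ include:

- a binary relation $R_1$ that contains $01$ and $10$ but not $00$;
- a binary relation $R_2$ that contains $01$ and $10$ but not $11$;
- a binary relation $R_3$ with exactly three tuples;
- a ternary relation $R_4$ that omits some tuple $t$ and contains the three tuples at Hamming distance one from $t$;
- a ternary relation $R_5$ that contains some tuple $s$ and its complement, and in which $s$ is the only tuple with first coordinate $s_1$.

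*Proof.* *The relations $R_1$ and $R_2$.* Take a minor $R$ of least arity that is not closed under minimum. Let $y,z\in R$ have their minimum outside $R$. They differ in every coordinate, since a common coordinate could be fixed. Hence $0\notin R$, and the arity is at least two. Freeing any one port gives a relation closed under minimum, which therefore contains $0$. So $R$ contains all unit vectors. Fixing all but two ports to $0$ gives $R_1$. Exchanging $0$ and $1$ in this argument gives $R_2$.

*The relation $R_3$.* Take a minor $R$ of least arity that is not affine. Let $U_\alpha=\{y:(\alpha,y)\in R\}$ for $\alpha=0,1$. By minimality, $U_0$ and $U_1$ are nonempty and affine, and so is their union. If neither contained the other, they would be complementary halves of their union, and hence translates of each other. In that case, and also if $U_0=U_1$, the relation $R$ would be affine. So $U_\alpha\subsetneq U_{1-\alpha}$ for some $\alpha$.

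Choose $y\in U_\alpha$ and $z\in U_{1-\alpha}\setminus U_\alpha$ at least Hamming distance, and fix the ports at which they agree. Then $y$ is the only remaining member of $U_\alpha$. Keep the first port of $R$ and one port $j$ with $y_j\ne z_j$, and free the rest. The resulting tuples are $(\alpha,y_j)$, $(1-\alpha,y_j)$ and $(1-\alpha,z_j)$.

*The relation $R_4$.* Take $R\in\mathcal F$ and a tuple $z\notin R$ that is the majority of three members of $R$. Let $I$ be a minimal set of ports such that $z_I$ is not in the projection $R_I$. On any two ports, $z$ agrees with one of the three members, and so $|I|\ge3$. By minimality, $R_I$ contains every tuple at distance one from $z_I$. In $R_I$, fix all but three ports to their values in $z$.

*The relation $R_5$.* Take a member of $\mathcal F$ and a violation $X,Y,a$ of (2.1) with $|X\Delta Y|$ least. Then $|X\Delta Y|\ge3$. Fix the ports outside $X\Delta Y$ to their common values. By minimality, $Y$ is the only remaining member that differs from $X$ at $a$. Keep $a$ as the first port, keep two other ports, and free the rest. The tuple $s$ is the restriction of $Y$. $\square$

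### The Classification

**Theorem 3.** Let $\mathcal F$ be a finite language containing the two constants, and let $k\ge1$ be fixed. Distances are written in unary.

(i) If every member of $\mathcal F$ is a delta-matroid, then every solvable instance of $\mathrm{DF}_k(\mathcal F)$ has a periodic factor. The problem is polynomially equivalent to the static problem, and in particular it is in NP.

(ii) If $\mathcal F$ is Horn, dual Horn, bijunctive or affine, then $\mathrm{DF}_k(\mathcal F)$ is decidable.

(iii) In all other cases, $\mathrm{DF}_1(\mathcal F)$ is PSPACE-complete. For $k\ge2$, $\mathrm{DF}_k(\mathcal F)$ is undecidable, and some solvable instance has no periodic factor.

*Proof of (i).* The least power of two $N>L$ is at most $2L+1$, and so $G^N$ has polynomial size. By Theorem 2, it has a factor exactly when $G^\infty$ does. The static problem is the case in which all distances are zero.

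*Proof of (ii).* This part is essentially known. In the first three cases, an instance is a periodic Horn, dual Horn or 2-satisfiability formula in the edge variables. Such formulas are decidable in every dimension (see MIT-ULB CompGeom Group [2025, Theorems 4.1 and 4.2]).

In the affine case, an instance is a system $Ax=b$. Here $A$ is a matrix over the ring $GF(2)[t_1^{\pm1},\dots,t_k^{\pm1}]$ of shift operators, and $b$ is the same in every period. By compactness, the system is unsolvable exactly when a finite sum of its equations reads $0=1$. This means that some row vector $y$ over the ring satisfies $yA=0$ and $y(1,\dots,1)\,b=1$. It suffices to test generators of the module $\{y:yA=0\}$, and these can be computed by Gröbner bases.

*Proof of (iii).* We first note that minors may be used as rules. A port is fixed by joining it to a constant, and it is freed by leaving it unattached. At the end of the construction, we take two copies of the finite network and join each unattached port to its twin. All of these added edges have distance zero. The doubled network has a dynamic factor exactly when the original has one with the unattached ports unconstrained.

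We declare each port below to be an input or an output, and we call one of its two values *on* and the other *off*. Lemma 6 supplies four devices.

- A *chooser* is $R_1$, with two outputs that are on at value $1$. At least one output is on, and either may be on alone.
- A *splitter* is $R_5$, with the first port as input, the other two as outputs, and on-values given by $s$. If the input is on, then both outputs are on. All three ports may be on, and all three may be off.
- A *valve* is $R_3$. If the omitted tuple is $(\alpha,\beta)$, then the first port is an input that is on at $\alpha$, and the second is an output that is on at $1-\beta$. The only forbidden combination is input on and output off.
- A *tester* is $R_4$, with three inputs whose on-values are given by $t$. Some input is off, and any one input may be off alone.

A *wire* joins an output to an input. If the two on-values are equal, the wire is a single edge. If the output is on at $1$ and the input at $0$, the wire passes through a copy of $R_2$. In the opposite case it passes through a copy of $R_1$. In each case, an output that is on forces the input to be on, and the two may be both on or both off.

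Now consider an instance of periodic 3-satisfiability. For each variable we take a chooser, and we assign its two outputs to the two literals of the variable. A tree of splitters provides, for each literal, one output per occurrence in a clause. Unused outputs are left unattached. For each clause we take a tester. We wire each literal occurrence to a valve, and the valve to the corresponding input of the tester.

Suppose that copy $p$ of a clause uses copy $p+q$ of a variable. We then direct one edge of the corresponding wire toward the valve and give it distance $-q$. All other distances are zero. The construction has polynomial size.

Suppose that there is a dynamic factor. At each copy of a chooser, at most one literal is off. Make that literal true, and choose the truth value arbitrarily if both are on. Each copy of a tester has an input that is off. Since the value "on" propagates forward, the corresponding literal is off at its chooser, and hence is true. Thus all clauses are satisfied.

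Conversely, suppose that there is a satisfying assignment. Turn the false literals on and the true literals off, and pass these values unchanged as far as the valves. At each tester, use the valves to leave exactly one input off, choosing an input that belongs to a true literal. This gives a dynamic factor. We have proved PSPACE-hardness for $k=1$ and undecidability for $k\ge2$.

For $k=1$, form a directed graph whose nodes are the conflict-free states of a box of side $L+1$. Join one node to another when the last $L$ periods of the first equal the first $L$ periods of the second. A dynamic factor exists exactly when this graph has a directed cycle. This can be tested in nondeterministic polynomial space, and hence in PSPACE.

The last assertion follows by the argument of Wang [1961]. By compactness, every unsolvable instance has a box without a conflict-free state. If every solvable instance had a periodic factor, then a search through all boxes and all tori would decide the problem. $\square$

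The rule "exactly one of three edges" is not Horn, dual Horn, bijunctive or affine. We therefore have the following answer to the question raised in the introduction.

**Corollary 3.** Let $\mathcal F$ be a finite language that contains the constants and the rule "exactly one of three edges", and let $k\ge2$. The following are equivalent:

(i) every member of $\mathcal F$ is a delta-matroid;

(ii) every solvable instance of $\mathrm{DF}_k(\mathcal F)$ has a periodic factor;

(iii) $\mathrm{DF}_k(\mathcal F)$ is decidable.

## 6. Remarks on the Methodology

Orlin [1982] averages a dynamic matching to obtain a stationary fractional solution, bounds that solution by odd set constraints, and rounds. This requires a polyhedral description, which we do not have for arbitrary delta-matroids. We use divisibility in its place. The use of finite quotients to compute an invariant per period is similar in spirit to the approximation theorem of Lück [1994].

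Formula (3.2) plays the part of the Gallai–Edmonds formula (Gallai [1964], Edmonds [1965]), which Lovász [1972] extended to general factors. The blocks correspond loosely to the odd components, and $\sum_v\ell(v)$ to the size of the barrier. However, (3.2) is an identity about optimal states and not a min-max theorem.

This distinction is what allows rules that are not even. For example, join $u$ and $v$ by three parallel edges. Give $u$ the rule "zero, two or three edges", and give $v$ the rule "exactly one edge". The deficiency is one, the three edges form one block $P$, and $\pi(u,P)=0$. The rule at $u$ also permits an odd set, so parity alone does not certify that there is no factor. Lemma 4 asserts only that no optimal state uses the odd set, and this is enough for Corollary 2.

Two features of Orlin's theorem are not recovered. First, if the distances are written in binary, then the torus may have exponential size. Second, a move need not preserve the weight of a state, and so our proof does not apply to weighted problems. We conjecture that for even delta-matroid rules, the maximum average weight of a dynamic factor is attained by a periodic one. The parity inequalities of Mömke [2026] may be useful here.

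## 7. Applications

In all statements about complexity below, $k$ is fixed and the distances are written in unary.

### Even Delta-Matroids and General Factors

Kazda, Kolmogorov and Rolínek [2019] find an optimal state in polynomial time for any finite network whose rules are even delta-matroids given as lists. Applied to $G^N$, their algorithm computes $\rho(G)$ and a periodic state of minimum conflict rate in polynomial time.

In the general factor problem, each vertex has a nonempty set of permitted degrees. Suppose that no two consecutive integers are missing between the least and the greatest permitted degree. The rule is then a delta-matroid, and Cornuéjols [1988] decides the finite problem in polynomial time. By Theorem 2, the dynamic problem is also polynomial, and each solvable instance has a periodic solution.

### Dynamic Matroid Parity

Let $M$ be a matroid of rank $r$ whose elements are partitioned into pairs $\{a_i,b_i\}$, where pair $i$ has a distance $d_i\in\mathbb Z^k$. Take the direct sum of one copy of $M$ for each period. We wish to select pairs $\{a_i^p,b_i^{p+d_i}\}$ with an independent union, so as to maximize the average number selected per period.

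Form a network $G$ with one central vertex, whose edges are the elements of $M$ and whose rule is the family of bases. For each $i$, the edges $a_i$ and $b_i$ are directed from a new vertex with the equality rule to the central vertex, with distances $0$ and $d_i$.

Once a basis has been chosen in every period, a pair forces one conflict if exactly one of its elements is chosen, and it forces none otherwise. Every independent selection extends to such a choice of bases. So a selection with $\nu$ pairs per period gives a state of conflict rate at most $r-2\nu$. Conversely, a periodic state of rate $\rho(G)$ has $(r-\rho(G))/2$ complete pairs per period.

By Theorem 2, the optimum is therefore the half-integer $(r-\rho(G))/2$ for every matroid. It is attained with period $N$ whenever $N$ is a power of two exceeding $\sum_i\|d_i\|_1$.

If $M$ is represented over a fixed finite field, then the algorithm of Lovász [1981], applied to the torus, solves the dynamic problem in polynomial time. For any class of matroids with a polynomial time independence test, the decision version is in NP. Some such classes make matroid parity NP-complete (see Schrijver [2003, Chapter 43]). Thus, unlike 3-satisfiability, these NP-complete problems remain NP-complete on dynamic graphs of any fixed dimension.

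### Wang Tiles

Consider square tiles whose sides are colored by strings of $s$ bits, so that a tile is a subset of $4s$ positions. A tiling of the plane is a dynamic factor of a network with one vertex and $2s$ subdivided loops, for which $L=2s$. Suppose that the tile set is a delta-matroid, and let $N$ be the least power of two exceeding $2s$. By Theorem 2, if the tiles can tile an $N\times N$ square, then they can tile the plane with period $N$ in both directions. In particular, no such tile set is aperiodic.
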